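# Logical Equivariance Can Require Unalignable Internal States

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model gives the same answer after a problem is rewritten, one expects its internal state to change in a simple way. We prove that this expectation can fail for every solver in a broad class, even approximately. The task is to find one forced unknown in a particular linear system over $\mathbb F_2$ with $\Theta(m)$ equations, presented with shuffled equations and renamed unknowns. We consider networks of polynomial size and magnitudes, with standard activations, bounded depth between discrete decisions, and few near-ties in those decisions. They include all polynomial-size Boolean circuits and, under these bounds, fixed-depth transformers with logarithmic attention logits run for polynomially many denoising steps.

Fix $\delta>0$. Every such network with accuracy at least $1/2+m^{-1/2}$ has a unit that **cannot be aligned across presentations**. Given any $2^{m^{1-\delta}}$ features of the original problem, for almost every rewrite, every linear prediction of that unit on the rewritten problem has at least inverse-polynomial error. The exponent is optimal up to $\delta$. The same bound separates independent training runs whose law is invariant under the rewrites. Nevertheless, a constant-depth ReLU network is correct in every presentation. The obstruction disappears if only one kind of rewrite is used, or if a suitable reasoning state is supplied with the problem.

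## 1 Introduction

Renaming variables and reordering premises leave a mathematical problem unchanged, but they can change whether a language model solves it. Hong et al. (2026) study this failure in diffusion language models. They call the desired property *logical equivariance*, and they improve all-view correctness by combining presentation randomization (PR) with training on reasoning states.

Their rigidity theorem limits one attention head under an action that only moves positions. It leaves open what a full model can do when its hidden channels also transform. Such a model might learn an internal representation on which each rewrite acts linearly. Trained networks often do so approximately (Lenc and Vedaldi, 2015; Bökman and Kahl, 2023). Identifiable networks that are exactly equivariant must be equivariant layer by layer (Shahverdi et al., 2026).

We ask whether reliable solving is always compatible with such a representation. To make the question independent of architecture, we use a probe. It receives features of one presentation and predicts the network's internal values on another. The features are arbitrary, each rewrite has its own probe, and the predictions need only be approximate.

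For one family of linear systems, even these probes fail on every solver in our class. The systems are easy, and a constant-depth network solves them in all views. Any solver, however, must pass through a value whose dependence on the presentation has no accurate low-dimensional linear description.

Our contributions are:

- **A lower bound on the hidden view spectrum.** A polynomially bounded network with bounded depth between decisions and few near-ties can beat chance by $m^{-1/2}$ on this family only if some unit has inverse-polynomial energy in representations of dimension above $2^{m^{1-\delta}}$ (Theorem 4.1). The theorem assumes no weight sharing and allows any polynomial number of decoding steps.
- **Limits on probing and representational convergence.** That unit cannot be predicted to a fixed inverse-polynomial accuracy by linear or low-degree polynomial probes across presentations. If training has a rewrite-invariant law, it cannot be so predicted from an independent run either (Corollaries 4.2 and 4.3).
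- **Where the obstruction lies.** Outputs can be exactly equivariant. Units can also be exactly equivariant under either rewrite alone, or under both when a reasoning state supplies the symmetry-breaking choices (Proposition 5.1).

## 2 Related Work

**Equivariant outputs and equivariant layers.** Shahverdi et al. (2026) derive layerwise equivariance from exact end-to-end equivariance and an identifiability assumption. They note that the approximate version is often observed but not understood. We give a task on which it fails at inverse-polynomial accuracy. There is no conflict, since our networks need not be identifiable and are constrained only on a finite set of problems. Santos-Escriche et al. (2026) find mechanisms for geometric symmetries inside trained transformers. Tahmasebi and Weber (2026) symmetrize outputs at test time.

**Symmetric computation.** Our instances use the construction of Cai, Fürer and Immerman (1992), in the linear-equation form studied by Atserias, Bulatov and Dawar (2009). The closest lower bounds concern symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020) and their extension to noisy real-valued gates (Bhattacharyya, 2026). These results require the group to permute the gates exactly. We impose no symmetry on the circuit, and we exclude approximate linear relations between its values on different presentations.

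**Representation alignment.** Model stitching (Lenc and Vedaldi, 2015; Bansal et al., 2021) and the Platonic representation hypothesis (Huh et al., 2024) concern agreement between separately trained models. Usama and Chang (2026) give empirical evidence that this agreement is weaker on correctly solved reasoning problems. Corollary 4.3 identifies a setting in which success forces some disagreement.

**Proof techniques.** We apply the view spectrum of Hong et al. (2026) to internal units. The proof uses random restrictions (Linial, Mansour and Nisan, 1993), rational approximation of gates (Newman, 1964; Paturi and Saks, 1994; Telgarsky, 2017), and the parity argument of Aspnes et al. (1994). Lemma A.4 uses hypercontractivity in the manner of Kindler and Safra (2002). The probe bound uses the eigenvalue multiplicity argument familiar from quasirandom groups (Gowers, 2008).

## 3 Internal Logical Equivariance

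### 3.1 Two orbits with a forced target

Fix a cubic graph $\Gamma=(V,E)$ on $m$ vertices such that
$$|\mathrm{cut}(S)|\ge \tfrac1{10}\min(|S|,m-|S|)\qquad\text{for all }S\subseteq V, \tag{1}$$
where $\mathrm{cut}(S)$ is the set of edges leaving $S$. Such graphs exist for every sufficiently large even $m$ (Bollobás, 1988). Fix a vertex $v_0$ and an ordering $e_1,e_2,e_3$ of the edges at each vertex.

For $b\in\mathbb F_2^V$, define a linear system $x_b$ over $\mathbb F_2$. It has a target unknown $y$. Each edge $e$ contributes two unknowns $a_e^0,a_e^1$, and two padding unknowns that occur in no equation. The equations are
$$
\begin{aligned}
a_e^0+a_e^1&=1 &&(e\in E),\\
a_{e_1}^{i}+a_{e_2}^{j}+a_{e_3}^{\,i+j+b_v}+\mathbf 1[v=v_0]\,y&=0 &&(v\in V,\ (i,j)\in\mathbb F_2^2).
\end{aligned}\tag{2}
$$
A presentation is the coefficient table, with one row per equation. The group $G=G_{\rm row}\times G_{\rm var}$ consists of all reorderings of the equations and all renamings of the non-target unknowns.

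**Proposition 3.1 (Forced targets).** *Every $x_b$ is solvable, and every solution has $y=\sum_v b_v$. Systems whose vectors $b$ have the same parity lie in the same $G$-orbit.*

Appendix A.1 gives the proof. Let $\Omega$ be the union of the two orbits. Probabilities and $L^2$ norms on $\Omega$ refer to $x=gx_b$ with $g$ and $b$ uniform. This is the distribution produced by PR from two base problems, one for each answer.

### 3.2 Networks and decoding

Fix integers $c\ge10$ and $H\ge1$, and put $M=m^c$ and $K=m^{3c}$. A function $\sigma$ on $[-3M,3M]^q$, with $q\le2$, is *tame* if it has two properties:

- It satisfies $|\sigma(z)-\sigma(z')|\le K\sum_i|z_i-z_i'|$.
- For every $0<\varepsilon<1/m$, there are polynomials $P,Q$ of degree at most $(\log(m/\varepsilon))^c$ with $Q>0$ and $|\sigma-P/Q|\le\varepsilon$ on this box.

For large $m$, products, ReLU, GELU, SiLU and $\tanh$ are tame. So are the exponential, reciprocal and inverse square root, when clipped to polynomial ranges (Appendix A.2).

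A **$(c,H)$-network** is an acyclic collection of at most $M$ real-valued units, each bounded in absolute value by $M$ on $\Omega$. There are four kinds:

1. An *input* is any function of one row of the table.
2. An *affine unit* is $w_0+\sum_i w_iz_i$, with earlier units $z_i$ and $\sum_{i\ge1}|w_i|\le M$.
3. An *activation* applies a tame function to one or two earlier units.
4. A *decision* is $\mathbf 1[z>0]$ for an earlier unit $z$.

Every directed path consisting only of affine units and activations has at most $H$ units. There is no further restriction on total depth. A decision has a *near-tie* when $0<z<1/M$, and we require the expected number of near-ties to be at most $1/m$. Exact ties are allowed.

An output unit $o\in[-1,1]$ represents the probability of answering $0$ minus the probability of answering $1$. The accuracy is therefore $\frac12\big(1+\mathbb E[(-1)^y o]\big)$.

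**Diffusion language models.** Consider a fixed-depth transformer with polynomially bounded dimensions, weights and values, attention logits of size $O(\log m)$, and an inverse-polynomial normalization stabilizer. Each equation occupies a fixed-length span of tokens. Absolute and rotary position encodings are absorbed into affine units. Token choice, confidence ranking and remasking are computed by decisions. Unrolling polynomially many denoising or chain-of-thought steps then gives a $(c,H)$-network for constant $c,H$, provided the near-tie condition holds. Sampled decoding is treated by fixing the sampler's coins.

Every polynomial-size Boolean circuit on the table is also such a network, with $H=1$ and no near-ties.

### 3.3 Alignment and the hidden view spectrum

For a feature map $\Phi:\Omega\to\mathbb R^D$, define the alignment error of a unit $u$ under a rewrite $g$ by
$$\mathrm{err}(u,g;\Phi)=\min_{w\in\mathbb R^D}\Big(\mathbb E_x\big[(u(gx)-w^\top\Phi(x))^2\big]\Big)^{1/2}. \tag{3}$$
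If a layer satisfies $h(gx)\approx W_gh(x)$ for any matrices $W_g$, then its coordinates have small error with $\Phi=h$.

The action of $G$ on $L^2(\Omega)$ is orthogonal. Write $u=\sum_\rho u_\rho$ for the decomposition of $u$ by irreducible representations $\rho$, and write $d_\rho$ for their dimensions. We call $(\|u_\rho\|^2)_\rho$ the *view spectrum* of $u$, and define its tail by
$$T_\Delta(u)^2=\sum_{d_\rho>\Delta}\|u_\rho\|^2. \tag{4}$$
An invariant output has all its energy in the trivial representation. The coordinates of an exactly linearly equivariant layer of dimension at most $\Delta$ have $T_\Delta=0$.

## 4 Main Results

### 4.1 Solving requires high-dimensional view modes

**Theorem 4.1 (Hidden view spectrum).** *Fix $c\ge10$, $H\ge1$ and $0<\delta<1$, and put*
$$C=(3c+1)(H+1)+c+2,\qquad \Delta=8^{\,m^{1-\delta}}.$$
*For all sufficiently large $m$, every $(c,H)$-network with accuracy at least $1/2+m^{-1/2}$ on $\Omega$ has an activation or decision unit $u$ with*
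$$T_\Delta(u)>m^{-C}.$$

The proof, in Appendices A.3–A.6, views each unit as a function of $b$. Inputs have degree at most one, while the answer is the parity of all the bits. Representations of small dimension contribute only to the lowest and highest Fourier degrees. A network with small tails would therefore have to reach the highest degrees while placing almost no energy in between.

We show that one tame operation cannot make this jump. The resulting estimate loses a polynomial factor at each layer, which would be fatal over many decoding steps. A second lemma shows that each discrete decision removes the accumulated loss. The bound then holds throughout the decoding run.

### 4.2 Probes across presentations and across runs

**Corollary 4.2 (No approximate alignment).** *Let $u$ be the unit in Theorem 4.1. For every feature map $\Phi$ of dimension at most $2^{m^{1-\delta}}$,*
$$\Pr_{g\sim\mathrm{Unif}(G)}\big[\mathrm{err}(u,g;\Phi)\le m^{-C}/2\big]\le 2^{-m^{1-\delta}}.$$

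The features may contain every unit of the network at every decoding step. For $\delta<1/2$, they may contain all monomials of degree at most $m^{1-2\delta}$ in those units. They may also come from another model or from an overcomplete dictionary.

The exponent $1-\delta$ cannot be replaced by $1+\delta$. The indicator functions of the points of $\Omega$ give zero error in dimension $2^{O(m\log m)}$.

**Corollary 4.3 (Independent runs).** *Let $f$ be a random network such that, for every $g\in G$, the network $f\circ g$ has the same law as $f$ up to relabeling its units. Let $\Phi$ be an independent random feature map of dimension at most $2^{m^{1-\delta}}$. For large $m$, the probability that both of the following hold is at most $2^{-m^{1-\delta}}$:*

- *$f$ satisfies the hypotheses of Theorem 4.1;*
- *every activation and decision of $f$ lies within $m^{-C}/2$ of the linear span of $\Phi$ in $L^2(\Omega)$.*

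For example, take a one-pass transformer with one token per table cell and learned absolute position embeddings with i.i.d. initialization. Train it by SGD with uniform PR. A rewrite only permutes the position embeddings, so the trained network has an invariant law. Taking $\Phi$ to be the units of a second run shows that successful runs almost never share their representations to this accuracy. Appendix A.7 proves both corollaries.

## 5 Where Symmetry Must Be Broken

**Proposition 5.1 (Constructions).** *For suitable absolute constants $c,H$, the following hold.*

1. *A constant-depth ReLU $(c,H)$-network is correct on all of $\Omega$.*
2. *For each of $G_{\rm row}$ and $G_{\rm var}$ separately, there is a $(c,H)$-network that is correct on all of $\Omega$ and whose units are permuted by that group.*
3. *Suppose the input also reveals values of the non-target unknowns that satisfy the edge equations, and these values are transported with the table. Then a polynomial-size, constant-depth ReLU network computes $y$ exactly and has its units permuted by all of $G$.*

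Part 1 has perfect all-view correctness and an exactly invariant output. The obstruction is therefore internal. Part 2 shows that it comes from combining the two rewrites, and that testing each one separately can miss it.

Part 3 gives reasoning states a precise role. A revealed assignment chooses one unknown from each interchangeable pair. Once these choices are part of the input, a small equivariant denoiser can finish the problem. This is analogous to supplying random identifiers to a graph network (Abboud et al., 2021). For a decoder that generates the choices itself, Theorem 4.1 applies to the whole run with its coins fixed. Appendix A.8 gives the constructions.

## 6 Limitations and Discussion

The theorem is asymptotic and concerns a designed family. It does not apply to Sudoku under $D_4$, where the eight translates of a network's units already span an invariant space. It guarantees one unalignable unit. That unit may be an intermediate attention quantity or a discrete decision rather than a residual-stream coordinate.

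The error bound is inverse-polynomial, so the theorem is compatible with high aggregate similarity scores. A constant bound is impossible in this model, because the ReLUs in Proposition 5.1(1) can be scaled down and the scaling undone in the next affine map. We do not cover unbounded real-valued depth without decisions, or decisions that often depend on superpolynomially small margins.

Within these limits, the result separates two training goals. Perfect agreement between outputs is attainable on this task. Agreement between all internal values, even up to a separate linear map for each rewrite, forces near-chance accuracy once it is sufficiently precise. We make no claim that gradient training finds the networks of Section 5.

## 7 Conclusion

Logical equivariance of answers need not come from approximately equivariant internal representations. On our linear systems, every solver in the stated class contains a unit with non-negligible energy in view modes of nearly exponential dimension. No linear probe of smaller dimension, in the range of Corollary 4.2, can track that unit accurately across presentations. Supplying a reasoning state is one way to move the necessary asymmetry out of the denoiser.

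## A Proofs

All norms are $L^2$ norms for probability measures. On a cube $\mathbb F_2^n$, write $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$, and let $\chi$ be the parity character of all the coordinates. The *degree* of $\chi_S$ is $|S|$.

A *random $j$-subcube* $F$ leaves a uniformly random set $I$ of $j$ coordinates free and fixes the others uniformly. Let $f^{\ge i}$ denote the part of $f$ of degree at least $i$. If $f$ has degree at most $k$, then orthogonality in the fixed coordinates and a union bound give
$$\mathbb E_F\big\|(f|_F)^{\ge i}\big\|^2=\sum_S\widehat f(S)^2\Pr[|S\cap I|\ge i]\le(kj/n)^i\|f\|^2. \tag{5}$$

### A.1 Validity of the two orbits

*Proof of Proposition 3.1.* The edge equations say that $a_e^i=a_e^0+i$. Given these, all four equations at $v$ are equivalent to
$$a_{e_1}^0+a_{e_2}^0+a_{e_3}^0+\mathbf 1[v=v_0]\,y=b_v.$$
Summing over $v$ gives $y=\sum_vb_v$.

For $t\in\mathbb F_2^E$, put $(\partial t)_v=\sum_{e\ni v}t_e$. The graph is connected by (1), so the image of $\partial$ consists of all even-weight vectors. The system is therefore solvable.

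For $t\in\mathbb F_2^E$, define $\tau_t\in G$ as follows:

- For each edge with $t_e=1$, swap $a_e^0$ with $a_e^1$, and swap the two padding unknowns of $e$.
- At each vertex, move the row indexed by $(i,j)$ to $(i+t_{e_1},j+t_{e_2})$.

The map $t\mapsto\tau_t$ is a homomorphism. The edge rows are unchanged. The row that arrives at $(i',j')$ has superscripts
$$i',\qquad j',\qquad i'+j'+b_v+t_{e_1}+t_{e_2}+t_{e_3}.$$
Thus
$$\tau_tx_b=x_{b+\partial t}, \tag{6}$$
which proves the orbit claim. ∎

### A.2 Standard operations are tame

The Lipschitz bounds are immediate for the listed activations, for products, and for
$$e^{\min(z,\log M)},\quad \frac1{\max(z,1/M)},\quad \frac1{\sqrt{\max(z,1/M)}},\quad \mathrm{ramp}(z)=\min(1,\max(0,Mz)).$$

Newman (1964) gives, for each $d\ge5$, an even rational function of degree $O(d)$ with no real pole that approximates $|z|$ on $[-1,1]$ within $3e^{-\sqrt d}$. Put $\lambda=\log(m/\varepsilon)$. After rescaling, degree $O(\lambda^2)$ approximates ReLU, the ramp and clipping to any prescribed accuracy $\varepsilon/m^{O(1)}$. Since the approximant is even, it also gives a rational approximation of the square root. Composition handles the reciprocal and the inverse square root.

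The clipped exponential, the logistic function and the Gaussian distribution function are constant up to this accuracy on each side of an interval of length $O(\lambda)$. Clip to that interval. There, Taylor polynomials of degree $O(\lambda^2)$ approximate the exponential and the Gaussian distribution function. The logistic function and $\tanh$ are rational in the exponential. Multiplication by $z$ gives SiLU and GELU.

All resulting degrees are $O_c(\lambda^4)\le\lambda^c$ for large $m$. Replacing $P/Q$ by $PQ/Q^2$ makes the denominator positive.

### A.3 Small representations occupy the two ends of the cube

For $u:\Omega\to\mathbb R$ and $g\in G$, put $u_g(b)=u(gx_b)$.

**Lemma A.1.** *Let $\Delta=8^{m^{1-\delta}}$ and $k=40m^{1-\delta}$. Then*
$$\mathbb E_g\sum_{k<|S|<m-k}\widehat{u_g}(S)^2\le T_\Delta(u)^2.$$

*Proof.* Consider the blocks formed by the four unknowns of each edge and by the four rows of each vertex. Let $W\le G$ be the product of the Klein four-groups acting on these blocks. It is abelian and contains every $\tau_t$.

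Let $\rho$ be an irreducible representation with $d_\rho\le\Delta$. Its restriction to $W$ is a sum of characters. Conjugation by a 3-cycle in one block cyclically permutes the three nontrivial characters of that block and fixes the other factors. Hence, if a character that is nontrivial on $w$ blocks occurs, then $3^w$ distinct characters occur. This gives $w\le\log_3\Delta$.

The action of $\tau_t$ on each block depends on at most two coordinates of $t$. Every matrix coefficient of $t\mapsto\rho(\tau_t)$ is therefore a combination of characters that each involve at most $2\log_3\Delta\le k/10$ edges.

Let $f=\sum_{d_\rho\le\Delta}u_\rho$. For fixed $g$ and $b$, the function $t\mapsto f(g\tau_tx_b)$ is a combination of such matrix coefficients. By (6), it also equals
$$\sum_S\widehat{f_g}(S)\,\chi_S(b)\,(-1)^{\sum_{e\in\mathrm{cut}(S)}t_e}.$$
Since $\Gamma$ is connected, the only sets with the same cut as $S$ are $S$ and $V\setminus S$. If $k<|S|<m-k$, this cut has more than $k/10$ edges by (1). Its coefficient must vanish, so
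$$\widehat{f_g}(S)+\chi(b)\,\widehat{f_g}(V\setminus S)=0.$$
Taking $b$ of both parities shows that $\widehat{f_g}(S)=0$.

The middle coefficients of $u_g$ thus come entirely from $(u-f)_g$. Finally, $\mathbb E_g\|(u-f)_g\|^2=T_\Delta(u)^2$. ∎

### A.4 One operation cannot cross the middle of the spectrum

We include the proof of the following known fact.

**Lemma A.2 (Aspnes et al., 1994).** *For large $n$, no function $p$ of degree at most $\sqrt n$ on $\mathbb F_2^n$ satisfies $\chi p>0$ on at least $99\%$ of the cube.*

*Proof.* Suppose that $p$ does, and let $t=\lfloor(n-\sqrt n-1)/2\rfloor$. By the central limit theorem, the functions of degree at most $t$ form a space of dimension greater than $2^n/10$. Some nonzero function $Z$ in this space vanishes at all the exceptional points. Then $\chi pZ^2$ is nonnegative and is not identically zero. Its mean is zero, because $pZ^2$ has degree less than $n$. This is a contradiction. ∎

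For the next two lemmas, fix an integer $r$ with $2\le r\le n/2$. Decompose a function on $\mathbb F_2^n$ orthogonally as
$$u=A+\chi B+u^{\rm mid},$$
where $A$ and $B$ have degree less than $r$, and $u^{\rm mid}$ has degrees between $r$ and $n-r$. Define the seminorms
$$\mu(u)=\|u^{\rm mid}\|,\qquad \ell(u)=\|u-A\|.$$
Thus $\ell(u)^2=\mu(u)^2+\|B\|^2$.

**Lemma A.3 (No spectral jump).** *Let $u=\sigma(z_1,\dots,z_q)+\nu$ on $\mathbb F_2^n$, where $|u|,|z_i|\le M$ and $\nu$ is any function. Suppose that, on $[-3M,3M]^q$, the function $\sigma$ has Lipschitz constant $K\ge1$ and lies within $\varepsilon$ of $P/Q$, where $Q>0$ and $\deg P,\deg Q\le d$. If $j=\lfloor n/(10^4r)\rfloor$ is sufficiently large and $(d+1)r\le\sqrt j$, then*
$$\ell(u)\le21\mu(u)+20\Big(K\sum_i\ell(z_i)+\|\nu\|+\varepsilon\Big).$$

*Proof.* Put
$$X=\mu(u)+K\sum_i\ell(z_i)+\|\nu\|+\varepsilon.$$
It suffices to show that $\|B\|\le20X$. Suppose instead that $\|B\|>20X$.

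Choose a random $j$-subcube, and let $\beta$ be the mean of $B$ on it. By (5) with $i=1$,
$$\mathbb E(B-\beta)^2\le10^{-4}\|B\|^2,\qquad \mathbb E\beta^2\ge(1-10^{-4})\|B\|^2.$$
Let $\tilde z_i$ be the part of $z_i$ of degree less than $r$, and define
$$\xi=|u^{\rm mid}|+|B-\beta|+K\sum_i|z_i-\tilde z_i|+|\nu|+\varepsilon.$$
Averaging over both the subcube and its points gives
$$(\mathbb E\xi^2)^{1/2}\le X+0.01\|B\|<0.06\|B\|.$$
Hence there is a subcube $F$ on which $\mathbb E_{b\in F}\,\xi^2<\beta^2/100$. Fix this subcube. At least $99\%$ of its points satisfy $\xi<|\beta|$.

The function $A$ is orthogonal to parity on $F$, since $r\le j$. Thus
$$\mathbb E_{b\in F}[\chi u]=\beta+\mathbb E_{b\in F}[\chi u^{\rm mid}].$$
It follows that $|\beta|\le M+|\beta|/10$, and so $|\beta|\le2M$.

At a point with $\xi<|\beta|$, we therefore have $|\tilde z_i|\le3M$ for every $i$. The approximation and Lipschitz bounds apply there and give
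$$\left|\frac{P(\tilde z)}{Q(\tilde z)}-A-\chi\beta\right|\le\xi<|\beta|.$$
Consequently, the function
$$p=\beta\big(P(\tilde z)-A\,Q(\tilde z)\big)$$
satisfies $\chi p>0$ on at least $99\%$ of $F$. Its degree is at most $(d+1)r\le\sqrt j$. On $F$, the function $\chi$ is the parity of the free coordinates up to sign. This contradicts Lemma A.2. ∎

### A.5 Decisions remove accumulated error

We use the Bonami inequality: a function $f$ of degree at most $r$ on a cube satisfies $\mathbb Ef^4\le9^r(\mathbb Ef^2)^2$ (O'Donnell, 2014, Section 9.1).

**Lemma A.4 (Reset).** *Let $n\ge2r^2$, and let $u:\mathbb F_2^n\to\{0,1\}$. If $\ell(u)\le6^{-r}/3$, then $\ell(u)\le3\mu(u)$.*

*Proof.* For a set $I$ of $r$ coordinates, let $\beta$ be the average of $B$ over those coordinates. It is a function of the remaining coordinates and has degree less than $r$. By (5), we can choose $I$ so that
$$\tfrac12\|B\|^2\le\|\beta\|^2\le\|B\|^2\le36^{-r}/9.$$

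Let $Z$ and $w$ be the averages over $I$ of $\chi u$ and $\chi u^{\rm mid}$. The average of $\chi A$ is zero, so $Z=\beta+w$. Moreover, $\|w\|\le\mu(u)$.

Since $u$ takes values in $\{0,1\}$, every value of $Z$ is an integer multiple of $2^{-r}$. Wherever $|\beta|\le2^{-r-1}$, this implies $|\beta|\le|w|$. Elsewhere, $\beta^2\le4^{r+1}\beta^4$. The Bonami inequality now gives
$$\|\beta\|^2\le\mu(u)^2+4^{r+1}9^r\|\beta\|^4\le\mu(u)^2+\tfrac49\|\beta\|^2.$$
Thus $\|B\|^2\le2\|\beta\|^2\le4\mu(u)^2$, and $\ell(u)\le\sqrt5\,\mu(u)$. ∎

### A.6 Proof of Theorem 4.1

Suppose that every activation and decision has $T_\Delta\le m^{-C}$. We show that the accuracy is less than $1/2+m^{-1/2}$. Set
$$\eta=m^{-(C-c-1)},\qquad n=\lfloor m^{\delta/2}\rfloor,\qquad r=\lceil6(C+c+1)/\delta\rceil.$$
The integer $r$ does not depend on $m$. For $m\ge100$, the definition of $C$ gives
$$\eta\,(100K)^{H+1}\le1/m. \tag{7}$$

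**Restricting all units at once.** Choose $g$ uniformly, and independently choose a random $n$-subcube $F$ of $\mathbb F_2^V$. We evaluate $\mu$ and $\ell$ on the restrictions $u_g|_F$.

Let $k=40m^{1-\delta}$, which is less than $m/2$ for large $m$. For an activation or decision $u$, write
$$u_g=A_g+\chi B_g+R_g,$$
where $A_g,B_g$ have degree at most $k$, and $R_g$ contains the degrees strictly between $k$ and $m-k$. We have $\|A_g\|,\|B_g\|\le M$. Lemma A.1 gives $\mathbb E_g\|R_g\|^2\le m^{-2C}$. Also,
$$\mu(u_g|_F)\le\|(A_g|_F)^{\ge r}\|+\|(B_g|_F)^{\ge r}\|+\|R_g|_F\|.$$
For large $m$, we have $kn/m\le m^{-\delta/3}$. Equation (5) and the choice of $r$ then yield
$$\big(\mathbb E_{g,F}\,\mu(u_g|_F)^2\big)^{1/2}\le2Mm^{-\delta r/6}+m^{-C}\le2m^{-C}.$$

There are at most $m^c$ units, and $4m^{c-2C}\le\eta^2/m$. By Markov's inequality, with probability at least $1-1/m$,
$$\mu(u_g|_F)\le\eta\quad\text{for every activation and decision }u. \tag{8}$$

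For a uniform point $b$ of $F$, the problem $gx_b$ has the distribution of Section 3.1. The near-tie condition and Markov's inequality therefore show that, with probability at least $1-m^{-1/2}$,
$$\text{every decision has near-ties on at most an }m^{-1/2}\text{ fraction of }F. \tag{9}$$
Fix $(g,F)$ satisfying (8) and (9), and omit the restriction from the notation.

**Induction through the decoding run.** Put $h(u)=0$ for inputs and decisions. For any other unit, let $h(u)\le H$ be the largest number of units on a path of affine units and activations ending at $u$. We prove, in the order of computation, that
$$\ell(u)\le3\eta\,(100K)^{h(u)}. \tag{10}$$
We will apply Lemma A.3 with $\varepsilon=\eta$. Its degree condition holds for large $m$, because $d=(\log m)^{O(1)}$ and $n=\lfloor m^{\delta/2}\rfloor$.

*Inputs.* Each row of $gx_b$ depends on at most one coordinate of $b$. An input therefore has degree at most one, and $\ell(u)=0$.

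*Affine units.* The claim follows from the triangle inequality and $M\le K$.

*Activations.* Lemma A.3 with $\nu=0$, together with (8), gives
$$\ell(u)\le41\eta+120K\eta\,(100K)^{h(u)-1}\le3\eta\,(100K)^{h(u)}.$$

*Decisions.* Write $u=\mathbf 1[z>0]=\mathrm{ramp}(z)+\nu$. The function $\nu$ vanishes except at near-ties and is bounded by one. Hence $\|\nu\|\le m^{-1/4}$ by (9). Lemma A.3, the induction hypothesis and (7) give
$$\ell(u)\le41\eta+60K\eta\,(100K)^H+20m^{-1/4}\le41\eta+1/m+20m^{-1/4}.$$
For large $m$, this is at most the constant $6^{-r}/3$. Lemma A.4 and (8) improve the bound to $\ell(u)\le3\eta$. This proves (10).

**The output.** Since $n\ge r$, the low-degree part of $o$ is orthogonal to parity on $F$. By (7) and (10),
$$\big|\mathbb E_{b\in F}[\chi(b)\,o(gx_b)]\big|\le\ell(o)\le1/m.$$
On the remaining pairs $(g,F)$, the absolute correlation is at most one. Proposition 3.1 gives $(-1)^y=\chi(b)$, so
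$$\mathbb E[(-1)^yo]\le2/m+m^{-1/2}<2m^{-1/2}.$$
The accuracy is therefore less than $1/2+m^{-1/2}$. ∎

### A.7 Probes and independent runs

*Proof of Corollary 4.2.* Let $v=\sum_{d_\rho>\Delta}u_\rho$ and $T=\|v\|>m^{-C}$. Consider the positive semidefinite operator
$$\Sigma=\mathbb E_g\big[(v\circ g)\otimes(v\circ g)\big].$$
It commutes with $G$ and has trace $T^2$. Its range contains only irreducible representations of dimension greater than $\Delta$. Every positive eigenvalue therefore has multiplicity greater than $\Delta$, and $\|\Sigma\|_{\rm op}\le T^2/\Delta$.

Let $\Pi$ project onto the span of the $D$ features. Then
$$\mathbb E_g\|\Pi(v\circ g)\|^2=\operatorname{tr}(\Pi\Sigma)\le DT^2/\Delta.$$
By Markov's inequality, $\|\Pi(v\circ g)\|\le T^2/(2M)$ except with probability at most
$$\frac{4M^2D}{\Delta T^2}\le4m^{2c+2C}\,4^{-m^{1-\delta}}\le2^{-m^{1-\delta}}.$$
For every other $g$, Cauchy–Schwarz gives
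$$
\begin{aligned}
T\cdot\mathrm{err}(u,g;\Phi)&\ge\langle(I-\Pi)(u\circ g),\,v\circ g\rangle\\
&=T^2-\langle u\circ g,\,\Pi(v\circ g)\rangle\ \ge\ T^2/2.
\end{aligned}
$$
Thus the error exceeds $m^{-C}/2$. ∎

*Proof of Corollary 4.3.* Draw $g$ uniformly and independently of $(f,\Phi)$. The pair $(f\circ g,\Phi)$ has the same law as $(f,\Phi)$, up to relabeling units. The hypotheses of Theorem 4.1 hold for $f\circ g$ exactly when they hold for $f$. Condition on $\Phi$ and on an $f$ satisfying them. The distance from $u\circ g$ to the span of $\Phi$ is $\mathrm{err}(u,g;\Phi)$, so Corollary 4.2 gives the bound. ∎

### A.8 Constructions

*Proof of Proposition 5.1.* Let $X_{ij}$ be the coefficient of the non-target unknown $j$ in row $i$, and let $s_i$ be the right-hand side of that row.

**Part 3.** Let $(a_j)$ be the revealed values, and provisionally set $y=0$. The four equations at a vertex are then all satisfied or all violated. They are violated exactly when
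$$a_{e_1}^0+a_{e_2}^0+a_{e_3}^0+b_v=1\quad\text{in }\mathbb F_2.$$
Summing over vertices shows that the number $N$ of violated vertices has the parity of the true target.

Compute, over the integers,
$$t_i=s_i+\sum_j\mathrm{ReLU}(X_{ij}+a_j-1),\qquad N=\tfrac14\sum_i(t_i\bmod2),\qquad o=1-2(N\bmod2).$$
On any range $\{0,\dots,L\}$, the function $t\bmod 2$ is an affine combination of the functions $\mathrm{ReLU}(t-l)$, for $0\le l<L$, with bounded coefficients. This gives a polynomial-size network of constant depth. Its units are indexed by a cell, a row, a column or no position, possibly together with a threshold $l$. The joint action on the table and the revealed values permutes them.

**Part 1.** Set $a_j=1$ if $j$ is the leftmost unknown in a row with right-hand side $1$, and set $a_j=0$ otherwise. Each $a_j$ is a sum of input units. This assignment satisfies every edge equation, so the network of Part 3 computes the target.

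**Part 2.** For $G_{\rm var}$, compare every pair of non-target columns lexicographically, using Boolean gates indexed by the pair and by a row. For each column $j$, count the number $L_j$ of strictly smaller columns and the number $U_j$ of smaller or equal columns. Entry $(i,p)$ of the sorted table is
$$\mathbf 1\Big[\sum_j\mathbf 1[L_j<p\le U_j]\,X_{ij}>0\Big].$$
These operations need polynomially many units and have no near-ties. Renaming permutes the intermediate units and leaves the sorted table fixed. The sorted table lies in $\Omega$. Apply Part 1 to it, computing the leftmost-unknown indicators with Boolean gates. All subsequent units are invariant under renaming.

For $G_{\rm row}$, sort the complete rows in the same way. ∎
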